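\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Optimal bounds on $T$-asymptotic regularity for the generalized Halpern iteration with arbitrary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove an explicit bound on $\norm{x_n-Tx_n}$ for the inexact generalized Halpern iteration in normed spaces. It holds for all parameter sequences, for errors that need not be summable, and for a viscosity mapping that may be merely nonexpansive. Whenever the ratio of the viscosity weight to the weight of $T$ is nonincreasing, the bound is attained up to an absolute constant, for every sequence of error tolerances and at every step. This strengthens the $T$-asymptotic regularity theorems of Dumitru and Leu\c stean and characterizes the errors that the iteration tolerates. For errors of order $n^{-s}$, the best decay attainable with such parameters is $n^{-\min\{1,2s/3\}}$.
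\end{abstract}

\section{Introduction}

Let $X$ be a real normed space, $T:X\to X$ a nonexpansive mapping with a fixed point $p$, and $f:X\to X$ a $\rho$-Lipschitz mapping, where $\rho\in[0,1]$. We consider the \textit{inexact generalized Halpern iteration}
\begin{equation}\label{iter}
x_0\in X,\qquad x_{n+1}=\delta_nf(x_n)+\alpha_nx_n+\beta_nTx_n+r_n,
\end{equation}
with errors $r_n\in X$ and nonnegative parameters such that $\alpha_n+\beta_n+\delta_n\le1$. It is due to Kanzow and Shehu \cite{KS} for constant $f$, and to Dumitru and Leu\c stean \cite{DL} for $\rho<1$. Its special cases include the Halpern iteration, the sequential averaging method (SAM) and the Krasnoselskii--Mann iteration.

One calls $(x_n)$ asymptotically regular if $\norm{x_{n+1}-x_n}\to0$, and $T$-asymptotically regular if $\norm{x_n-Tx_n}\to0$. Both properties are proved, with rates, in \cite[Theorems 4.1--4.3]{DL}. The hypotheses there are that $\rho<1$, $\beta_n\to1$, $\sum\delta_n=\infty$, the three parameter sequences have bounded variation, and the series $\sum\norm{r_n}$ and $\sum(1-\alpha_n-\beta_n-\delta_n)$ converge.

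Our aim is to find the true worst-case size of $\norm{x_n-Tx_n}$. Fix numbers $a\ge b\ge0$ and $\eps_k\ge0$ such that
\begin{equation}\label{H}
\norm{x_0-p}\le a,\qquad \norm{f(p)-p}\le b,\qquad
\norm{r_k-(1-\alpha_k-\beta_k-\delta_k)Tx_k}\le\eps_k\quad(k\in\N).
\end{equation}
When the parameters sum to $1$, the last condition is just $\norm{r_k}\le\eps_k$. Choose $t_k\in[0,1]$ with $\delta_k=(1-\alpha_k)t_k$. For $0\le k\le n$, put
\[
P_{k,n}=\prod_{j=k}^{n-1}\bigl(1-(1-\rho)\delta_j\bigr),\qquad
\sigma_{k,n}=\Bigl(1+\sum_{j=k}^{n-1}\alpha_j(1-\alpha_j)\Bigr)^{-1/2},
\]
\[
V_{k,n}=t_{n-1}+\sum_{j=k}^{n-2}|t_j-t_{j+1}|\quad(k<n),\qquad V_{n,n}=0,\qquad
\omega_n=\min_{0\le k\le n}\max\{V_{k,n},\sigma_{k,n}\}.
\]
If $(t_k)$ is nonincreasing, then $V_{k,n}=t_k$ for $k<n$. Finally, define
\begin{equation}\label{B}
B_n=aP_{0,n}\,\omega_n+\sum_{k=0}^{n-1}P_{k+1,n}\Bigl(b\,\delta_k\min\{V_{k,n},\omega_n\}+\eps_k\max\{\sigma_{k+1,n},\omega_n\}\Bigr).
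\end{equation}

Theorem \ref{thm-upper} states that $\norm{x_n-Tx_n}\le70B_n$, with no further hypothesis. Theorem \ref{thm-lower} states that, if the parameters sum to $1$ and $(t_k)$ is nonincreasing, then a single instance of \eqref{iter} satisfies $\norm{x_n-Tx_n}\ge10^{-5}B_n$ for all $n$. Thus $B_n$ is the worst case up to constants independent of $n$, $\rho$, the parameters and the tolerances.

From these theorems we derive rates under weaker hypotheses than those listed above (Corollary \ref{cor-rate}). We also replace the summability of the errors by a necessary and sufficient condition (Theorem \ref{thm-errors}).

The closest earlier results concern the two extreme cases $\delta_n\equiv0$ and $\alpha_n\equiv0$. For the Krasnoselskii--Mann iteration, a bound of order $\sigma_{0,n}$ was obtained by Baillon and Bruck \cite{BB} for constant parameters and by Cominetti, Soto and Vaisman \cite{CSV} in general. It was shown to be sharp in \cite{BC} and extended, as an upper bound, to inexact iterations in \cite{BCP}. For the exact Halpern iteration, tight bounds are given in \cite{BCC,CC,BCL}; upper bounds with errors appear in \cite{BCo} and \cite[Fact 2]{Lee}. Linear rates for particular parameters are known for SAM \cite{SS} and for the modified Halpern iteration \cite{CKL}. We know of no earlier explicit two-sided estimate in which averaging, viscosity and errors act together.

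Our upper bound develops the comparison with a random walk from \cite{CSV,BCP}. In our setting the walk has a drift, and it is started at an index that depends on $n$. The lower bound uses shift operators, as in \cite{CSV,CC}. It also uses the idea from \cite{BC,BCC} of building an extremal orbit whose coordinates are Lipschitz functions. The main new step is an explicit lower estimate for the distances in that orbit (Lemma \ref{lem-nonlinear}).

Section \ref{sec-examples} treats concrete parameters. For the first example of \cite{DL}, we replace the rate of order $k^{1+1/(1-\rho)}$ by the optimal one. We also find the best decay attainable under polynomial tolerances.

\medskip
\noindent\textbf{Notation:} $\N=\{0,1,\dots\}$. Empty sums are $0$ and empty products are $1$. The indicator function of a set $I$ is $\one_I$. We abbreviate
\[
\gamma=1-\rho,\qquad\lambda_k=1-\alpha_k,\qquad q_k=1-\gamma\delta_k,\qquad\mu_k=\lambda_k(1-\gamma t_k)=q_k-\alpha_k.
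\]

\section{Quantitative notions and auxiliary lemmas}

Let $(c_n)\subseteq[0,\infty)$ and $\varphi:\N\to\N$. We call $\varphi$ a rate of convergence of $(c_n)$ to $0$ if $c_n\le\frac1{k+1}$ whenever $n\ge\varphi(k)$. We call it a Cauchy modulus of $\sum c_n$ if $\sum_{n>\varphi(k)}c_n\le\frac1{k+1}$ for all $k$. Rates of convergence of $(\norm{x_{n+1}-x_n})$ and $(\norm{x_n-Tx_n})$ are called rates of asymptotic regularity and of $T$-asymptotic regularity, respectively.

The first lemma records two standard facts.

\begin{lemma}\label{lem-bernoulli}
Let $S$ be a finite sum of independent Bernoulli variables, with variance $v$.
\begin{enumerate}
\item If $|\zeta|\le1$, then $\E\exp(\zeta(S-\E S))\le\exp(\zeta^2v)$.
\item If $h\ge1$ and $v\le2h^2$, then $\Prob(S=\nu)\ge\frac1{9h}$ for some $\nu\in\N$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), apply to each summand the inequality $\exp y\le1+y+y^2$, valid for $|y|\le1$. For (2), Chebyshev's inequality gives $|S-\E S|\le2\sqrt2h$ with probability at least $3/4$. This range contains at most $4\sqrt2h+1\le27h/4$ integers.
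\end{proof}

For $h\ge1$ and $z\in\N$, define
\[
F_h(z)=1-\bigl((1-z/h)_+\bigr)^2,
\]
where $y_+=\max\{y,0\}$. Then $F_h(0)=0$, $F_h(1)\le2/h$, and $F_1(z)=1$ for $z\ge1$.

\begin{lemma}\label{lem-barrier}
Let $h\ge1$ and $0\le s\le\frac1{2h}$. Let $\Delta$ be a random variable with values in $\{-1,0,1\}$ such that $\Prob(\Delta=1)=u$ and $\Prob(\Delta=-1)=(1-s)u$. If $0\le w\le\min\{u,1/4\}$ and $h'=\sqrt{h^2+w}$, then
\[
\E F_h(z+\Delta)\le F_{h'}(z)\qquad\text{for all integers }z\ge1.
\]
\end{lemma}
\begin{proof}
If $z\ge h'$, the right-hand side is $1$. Otherwise $y:=h-z>h-h'\ge-1/8$, and $\E F_h(z+\Delta)=F_h(z)-uD/h^2$, where
\[
D=(1-s)\bigl((y+1)^2-y_+^2\bigr)-\bigl(y_+^2-(y-1)_+^2\bigr).
\]
For $y\ge1$ we have $D=2-s(2y+1)\ge1$. For $0\le y\le1$ we have $D\ge\frac12+y-y^2\ge\frac12$. For $-1/8<y<0$ we have $D\ge\frac12(\frac78)^2$. So $D\ge1/4$ in all cases.

On the other hand, $\partial_hF_h(z)=-2(1-z/h)_+\,z/h^2\ge-\frac1{2h}$. Hence
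\[
F_h(z)-F_{h'}(z)\le\frac14\ln\Bigl(1+\frac w{h^2}\Bigr)\le\frac u{4h^2}.\qedhere
\]
\end{proof}

\section{The inexact generalized Halpern iteration}\label{sec-iteration}

Assume \eqref{H}. Replacing $\beta_k$ by $1-\alpha_k-\delta_k$ and $r_k$ by $r_k-(1-\alpha_k-\beta_k-\delta_k)Tx_k$ changes neither $(x_n)$ nor $(B_n)$. After this and a translation, we may suppose throughout the section that
\[
\alpha_k+\beta_k+\delta_k=1,\qquad\norm{r_k}\le\eps_k,\qquad p=0.
\]
In particular, $\mu_k=\beta_k+\rho\delta_k$. Define
\begin{equation}\label{K}
K_0=a,\qquad K_{k+1}=q_kK_k+b\delta_k+\eps_k.
\end{equation}

\begin{lemma}\label{lem-K}
For all $i\le j$, we have $\norm{x_i}\le K_i$, $b\le K_i$ and $\gamma K_j\le K_i+\sum_{k=i}^{j-1}\eps_k$.
\end{lemma}
\begin{proof}
The three claims follow by induction, using respectively $\norm{x_{k+1}}\le q_k\norm{x_k}+b\delta_k+\eps_k$, $q_k\ge1-\delta_k$, and $\gamma K_{j+1}\le\max\{\gamma K_j,b\}+\eps_j$.
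\end{proof}

Fix $n$ for the rest of the section. Neither $x_n$ nor $B_n$ depends on data with index $k\ge n$, so we set
\[
\alpha_k=\delta_k=t_k=\eps_k=0,\qquad\beta_k=1,\qquad r_k=0\qquad(k\ge n).
\]
Write $\sigma_k=\sigma_{k,n}$, $V_k=V_{k,n}$, $\omega=\omega_n$ and $P_k=\prod_{j\ge k}q_j$. Then $P_k$ and $\sigma_k$ are nondecreasing in $k$, $V_k-V_{k+1}=|t_k-t_{k+1}|$, $t_k\le V_k$, and $\sigma_0\le\omega\le1$. Put
\[
e_0=aP_0,\qquad b_0=0,\qquad e_i=\eps_{i-1}P_i,\qquad b_i=b\delta_{i-1}P_i\quad(i\ge1).
\]
With this notation,
\begin{equation}\label{GB}
G_l:=P_lK_l=\sum_{i=0}^l(e_i+b_i),\qquad
B_n=\sum_{i=0}^ne_i\max\{\sigma_i,\omega\}+\sum_{i=1}^nb_i\min\{V_{i-1},\omega\}.
\end{equation}

\subsection{The upper estimate}

\begin{proposition}\label{prop-upper}
$\norm{x_n-Tx_n}\le70B_n$.
\end{proposition}
\begin{proof}
Let $m\le n$ be the least index with $V_m\le\sigma_m/2$. For $k\ge m$ we have $t_k\le\sigma_m/2\le1/2$ and $q_k\ge1/2$. Put $y_k=t_kf(x_k)+(1-t_k)Tx_k$, so that
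\[
x_{k+1}=\alpha_kx_k+\lambda_ky_k+r_k,\qquad y_n=Tx_n.
\]
Define also
\[
\Lambda_{i,j}=\sum_{k=i}^{j-1}\lambda_k,\qquad \bar e=\sum_{i=m+1}^ne_i,\qquad v_k=|t_k-t_{k+1}|(8G_k+2\bar e).
\]

\emph{Step 1: two preliminary inequalities.} Let $m\le i\le j\le n$. Using Lemma \ref{lem-K} and $\norm{x_i-x_j}\le K_i+K_j$, we get
\begin{align*}
\norm{y_i-y_j}&\le(1-\gamma t_j)\norm{x_i-x_j}+|t_i-t_j|\norm{f(x_i)-Tx_i}\\
&\le(1-\gamma t_i)\norm{x_i-x_j}+|t_i-t_j|(b+2K_i+\gamma K_j)\\
&\le(1-\gamma t_i)\norm{x_i-x_j}+|t_i-t_j|\Bigl(4K_i+\sum_{k=i}^{j-1}\eps_k\Bigr).
\end{align*}
Now $(G_k)$ is nondecreasing, $P_i\eps_k\le e_{k+1}$ for $k\ge i$, and $1-\gamma t_i\ge1/2$. Therefore
\begin{equation}\label{yy}
P_i\norm{y_i-y_j}\le(1-\gamma t_i)\Bigl(P_i\norm{x_i-x_j}+\sum_{k=i}^{j-1}v_k\Bigr).
\end{equation}
Moreover, $\norm{x_m-y_j}\le K_m+K_j+bt_j$ and $K_j\le K_m+bV_m\Lambda_{m,j}+\sum_{k=m}^{j-1}\eps_k$. Since $b\le K_m$,
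\begin{equation}\label{start}
P_m\norm{x_m-y_j}\le2G_m+G_mV_m(\Lambda_{m,j}+1)+\sum_{k=m}^{j-1}e_{k+1}.
\end{equation}

\emph{Step 2: an induction on two indices.} For $m\le i<n$, let $u_i=\alpha_i\lambda_i/q_i$ and
\[
A_m=2G_m,\qquad C_m=G_mV_m,\qquad A_{i+1}=2e_{i+1}+\gamma t_iu_iC_i,\qquad C_{i+1}=C_i+v_i.
\]
Define
\[
\phi_i(z)=\sum_{k=m}^iA_kF_{1/\sigma_{k,i}}(z)+C_iz,\qquad
D_{i,j}(c)=\sum_{k=i}^{j-1}\bigl(e_{k+1}+v_k(\Lambda_{k+1,j}+c)\bigr).
\]
Let $N_{i,j}$ be a sum of independent Bernoulli variables with means $\lambda_i,\dots,\lambda_{j-1}$. We claim that, for $m\le i\le j\le n$,
\begin{align}
P_i\norm{x_i-y_j}&\le\E\phi_i(N_{i,j}+1)+D_{i,j}(1),\label{claim1}\\
P_i\norm{x_i-x_j}&\le\E\phi_i(N_{i,j})+D_{i,j}(0).\label{claim2}
\end{align}
For $i=m$, \eqref{claim1} is \eqref{start}. For fixed $i$, \eqref{claim1} implies \eqref{claim2} by induction on $j$. Indeed, the case $j=i$ is trivial, and
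\begin{align*}
\norm{x_i-x_{j+1}}&\le\alpha_j\norm{x_i-x_j}+\lambda_j\norm{x_i-y_j}+\eps_j,\\
\E\phi_i(N_{i,j+1})&=\alpha_j\E\phi_i(N_{i,j})+\lambda_j\E\phi_i(N_{i,j}+1),\\
D_{i,j+1}(0)&=\alpha_jD_{i,j}(0)+\lambda_jD_{i,j}(1)+e_{j+1}.
\end{align*}

Suppose that both claims hold for $i$, and let $j>i$. We have
\[
\norm{x_{i+1}-y_j}\le\alpha_i\norm{x_i-y_j}+\lambda_i\norm{y_i-y_j}+\eps_i.
\]
Multiply by $P_{i+1}=P_i/q_i$ and use \eqref{yy}, \eqref{claim1} and \eqref{claim2}:
\begin{align*}
P_{i+1}\norm{x_{i+1}-y_j}
&\le\frac{\alpha_i}{q_i}\E\phi_i(N_{i,j}+1)+\frac{\mu_i}{q_i}\E\phi_i(N_{i,j})+D_{i,j}(1)+e_{i+1}\\
&=\E\bigl[\phi_i(Z+\Delta)+2e_{i+1}+v_iZ\bigr]+D_{i+1,j}(1).
\end{align*}
Here $Z=N_{i+1,j}+1$, and $\Delta$ is independent of $Z$ and is the difference of two independent Bernoulli variables with means $\lambda_i$ and $\mu_i/q_i$. Thus $\Prob(\Delta=1)=u_i$, $\Prob(\Delta=-1)=(1-\gamma t_i)u_i$ and $\E\Delta=\gamma t_iu_i$.

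Lemma \ref{lem-barrier} applies with $s=\gamma t_i$, $w=\alpha_i\lambda_i$ and $h=1/\sigma_{k,i}\le1/\sigma_m$. It gives
\[
\E\phi_i(z+\Delta)+2e_{i+1}+v_iz\le\phi_{i+1}(z)\qquad(z\ge1).
\]
This proves \eqref{claim1} for $i+1$ and completes the induction.

\emph{Step 3: conclusion.} Taking $i=j=n$ in \eqref{claim1} gives
\[
\norm{x_n-Tx_n}\le\phi_n(1)\le2\sum_{k=m}^nA_k\sigma_k+C_n.
\]
Since $\sigma_i^{-2}-\sigma_{i+1}^{-2}=\alpha_i\lambda_i\le1/4$, we have $\sigma_{i+1}\le\frac{\sqrt5}2\sigma_i$ and $\alpha_i\lambda_i\sigma_{i+1}\le\frac52(\sigma_i^{-1}-\sigma_{i+1}^{-1})$. As $\gamma t_iu_i\le\sigma_m\alpha_i\lambda_i$, it follows that $\sum_{i=m}^{n-1}\gamma t_iu_i\sigma_{i+1}\le5/2$. Hence
\[
\norm{x_n-Tx_n}\le4\sigma_mG_m+4\sum_{i=m+1}^ne_i\sigma_i+6C_n.
\]
Summation by parts gives $C_n\le9V_mG_m+8\sum_{i=m+1}^nb_iV_{i-1}+10V_m\bar e$. Since $V_m\le\sigma_m/2$,
\begin{equation}\label{almost}
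\norm{x_n-Tx_n}\le31\sigma_mG_m+48\sum_{i=m+1}^nb_iV_{i-1}+34\sum_{i=m+1}^ne_i\sigma_i.
\end{equation}

For $k<m$, the minimality of $m$ gives $V_k\ge V_{m-1}>\sigma_{m-1}/2\ge\sigma_m/\sqrt5$. For $k\ge m$ we have $\sigma_k\ge\sigma_m$. Thus $\omega\ge\sigma_m/\sqrt5$. Consequently,
\[
\sigma_m\le\sqrt5\min\{V_k,\omega\}\quad(k<m),\qquad V_k\le\tfrac{\sqrt5}2\min\{V_k,\omega\}\quad(k\ge m).
\]
As $31\sqrt5<70$, a termwise comparison of \eqref{almost} with \eqref{GB} finishes the proof.
\end{proof}

\subsection{Extremal orbits}\label{sec-extremal}

For the rest of the section, assume that $(t_k)$ is nonincreasing, so that $V_k=t_k$.

A \emph{system} is a tuple $(X,T,f,x_0,(r_k))$ that satisfies our assumptions with $p=0$ and the given $\rho,a,b,(\eps_k)$. Let
\[
R_n=\sup\norm{x_n-Tx_n},\qquad d(i,j)=\sup\norm{x_i-x_j},
\]
where the suprema range over all systems. They are finite by Lemma \ref{lem-K}.

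The $\ell^\infty$-sum of countably many systems, with the mappings acting coordinatewise, is again a system. Furthermore, the system $X=\R$, $Tx=x$, $f(x)=\rho x+b$, $x_0=a$, $r_k=\eps_k$ has $x_j=K_j$. Hence there is a system in which
\begin{equation}\label{extremal}
\norm{x_j}=K_j\quad\text{and}\quad\norm{x_i-x_j}=d(i,j)\qquad\text{for all }i,j\in\N.
\end{equation}

We first obtain a lower bound from the shift. For $i\le n$, let $Y_i$ be a sum of independent Bernoulli variables with means $\mu_j/q_j$, $i\le j<n$, where $0/0=0$. Each mean is at most $\lambda_j$. If $t_j\le1/2$, the corresponding variance is at most $2\alpha_j\lambda_j$.

\begin{lemma}\label{lem-linear}
For all integers $\nu,\nu_0,\dots,\nu_n$,
\[
R_n\ge\sum_{i=0}^n\bigl(e_i\Prob(Y_i=\nu_i)+b_i\Prob(Y_i=\nu)\bigr).
\]
In particular,
\begin{equation}\label{linear}
\sum_{i\le n,\ t_i\le1/2}e_i\sigma_i\le9R_n.
\end{equation}
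\end{lemma}
\begin{proof}
In $\ell^\infty(\Z)$, let $(Tx)(z)=x(z-1)$ and $H_\nu=\one_{[-\nu,\infty)}$. Take $f(x)=\rho Tx+bH_\nu$, $x_0=aH_{\nu_0}$, and $r_k=\eps_kH_{\nu_{k+1}}$ for $k<n$. Then
\[
x_{k+1}=(\alpha_kI+\mu_kT)x_k+b\delta_kH_\nu+r_k,\qquad
\prod_{j=i}^{n-1}(\alpha_jI+\mu_jT)=P_i\,\E T^{Y_i}.
\]
Since $(I-T)H_\nu=\one_{\{-\nu\}}$, the first sum in the statement equals $(x_n-Tx_n)(0)$. For \eqref{linear}, choose each $\nu_i$ by Lemma \ref{lem-bernoulli}(2) with $h=1/\sigma_i$.
\end{proof}

The next lemma produces nonlinear examples. Let $\pi(j,l)=\prod_{s=l+1}^{j-1}\alpha_s$ for $l<j$, and $\pi(j,l)=0$ for $l\ge j$. For $\phi:\N\to[0,\infty)$, put
\[
Q\phi(j)=\sum_l\pi(j,l)\mu_l\phi(l),\qquad\tau_j=1-\sum_l\pi(j,l)\beta_l.
\]
By \eqref{K}, the function $K=(K_j)$ satisfies $QK\le K$. Also, $\tau_0=1$ and $\tau_{j+1}=\alpha_j\tau_j+\lambda_jt_j$. By induction, $t_j\le\tau_{j+1}\le\tau_j$, and $\tau_j=0$ for $j>n$. Define
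\[
c(i,j)=\frac12(\tau_i-\tau_j)\min_{i\le l<j}K_l\quad\text{if }i<j,\qquad c(i,j)=0\quad\text{otherwise}.
\]

\begin{lemma}\label{lem-extension}
Let $\phi,\psi:\N\to[0,\infty)$ satisfy $\psi\le K/2$ and $\psi(j)-\phi(i)\le d(i,j)$ for all $i,j$. Then
\[
Q\psi(j)-Q\phi(i)+c(i,j)\le d(i,j)\qquad\text{for all }i,j.
\]
\end{lemma}
\begin{proof}
Take a system satisfying \eqref{extremal}, and fix $i,j$. Let $\kappa=\frac12\min_{i\le l<j}K_l$ if $i<j$, and $\kappa=0$ otherwise. Define
\[
g(x)=\min\Bigl\{\frac{\norm x}2,\ \inf_{l\in\N}\bigl(\phi(l)+\norm{x-x_l}\bigr)\Bigr\},\qquad
\tilde g(x)=\min\{g(x)+\kappa,\norm x\}.
\]
Both functions are $1$-Lipschitz and vanish at $0$. By the hypotheses, $\psi(l)\le g(x_l)\le\phi(l)$ for all $l$. Moreover, $(\tilde g-g)(x_l)\le\kappa$, with equality for $i\le l<j$.

On $X\oplus_\infty\R$, consider the mappings $(x,y)\mapsto(Tx,\tilde g(x))$ and $(x,y)\mapsto(f(x),\rho g(x))$. With the starting point $(x_0,0)$ and the errors $(r_k,0)$, they form a system. Comparing the real coordinates of its $j$th and $i$th iterates gives
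\[
d(i,j)\ge\sum_l\bigl(\pi(j,l)-\pi(i,l)\bigr)\bigl(\mu_lg(x_l)+\beta_l(\tilde g-g)(x_l)\bigr).
\]
The terms containing $\mu_l$ contribute at least $Q\psi(j)-Q\phi(i)$. The other terms vanish if $i\ge j$. If $i<j$, then $\pi(j,l)-\pi(i,l)\le0$ for $l\notin[i,j)$, so they contribute at least $\kappa(\tau_i-\tau_j)=c(i,j)$.
\end{proof}

\subsection{The lower estimate}

Put
\[
M=\lceil100/\omega\rceil,\qquad\eta=\frac1{16M},
\]
and let $m\le n$ now be the least index with $t_m<\eta$. Since $t_m<\omega$, the definition of $\omega$ gives $\sigma_m\ge\omega$. Define
\[
\theta_s=\begin{cases}\lambda_s&\text{if }s<m,\\ \mu_s/q_s&\text{if }s\ge m,\end{cases}
\qquad\Theta_l=\sum_{s<l}\theta_s,\qquad W_l=P_{\max\{l,m\}}.
\]
For $s\ge m$ we have $\lambda_s/2\le\theta_s\le\lambda_s$ and $1/q_s=1+\theta_s\gamma t_s/(1-\gamma t_s)\le1+2\eta\theta_s$. Therefore
\begin{equation}\label{W}
W_l\le W_{l'}\le W_l\exp\bigl(2\eta(\Theta_{l'}-\Theta_l)\bigr)\quad(l\le l'),\qquad
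\sum_{s\ge m}\theta_s(1-\theta_s)\le\frac2{\omega^2}.
\end{equation}

For $z\in\R$, let $\ell(z)$ be the least $l\in\N$ with $\Theta_l\ge z$. It exists because $\theta_s=1$ for $s\ge n$. For $z\ge0$ we have $z\le\Theta_{\ell(z)}<z+1$. The function
\[
U(z)=\min\{\tau_{\ell(z)},\eta\}
\]
is nonincreasing. It equals $\eta$ for $z\le\Theta_m$ and vanishes for $z>\Theta_n$.

\begin{lemma}\label{lem-nonlinear}
$\displaystyle\sum_{i=0}^n(e_i+b_i)\,U(\Theta_i+3M)\le24R_n$.
\end{lemma}
\begin{proof}
We bound $d(n,n+3M)$ from below by iterating Lemma \ref{lem-extension}. After $k$ applications of $Q$, the indices $n$ and $n+3M$ have moved mostly into two disjoint intervals $I_k$ and $J_k$. On $I_k\times J_k$ we can estimate the gain $c(i,j)$.

\emph{Step 1: iteration.} For $k\in\Z$, put
\[
z_k=\Theta_n-k,\qquad D_k=U(z_k+M)-U(z_k+2M)\ge0.
\]
Then $D_k=0$ for $k<M$. For every $k_*\in\Z$, telescoping gives
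\begin{equation}\label{telescope}
M\,U(z_{k_*}+2M-1)\le\sum_{k\le k_*}D_k=\sum_{\nu=0}^{M-1}U(z_{k_*}+M+\nu)\le M\eta.
\end{equation}
Let $\mathcal K$ be the finite set of integers $k\ge M$ with $z_k\ge M$ and $z_k+2M>\Theta_m$. For $k\in\mathcal K$, define the following indices, which depend on $k$:
\[
l_1=\ell(z_k-M),\qquad l_2=\ell(z_k+M),\qquad l_3=\ell(z_k+2M),\qquad l_4=\ell(z_k+4M).
\]
They satisfy $l_2\le n$, $l_3>m$ and $l_4\le n+3M$. Put
\[
I_k=[l_1,l_2),\qquad J_k=[l_3,l_4),\qquad\Gamma_k=\frac12D_k\min_{l_1\le l<l_4}K_l.
\]
If $i\in I_k$ and $j\in J_k$, then $\tau_i-\tau_j\ge\tau_{l_2}-\tau_{l_3}\ge D_k$. Hence, for all $i,j\in\N$,
\begin{equation}\label{gain}
\Gamma_k\bigl(\one_{J_k}(j)-\one_{\N\setminus I_k}(i)\bigr)\le c(i,j).
\end{equation}

For $s\in\N$, let
\[
\psi_s=\sum_{k\in\mathcal K,\ k\ge s}\Gamma_kQ^{k-s}\one_{J_k},\qquad
\phi_s=\sum_{k\in\mathcal K,\ k\ge s}\Gamma_kQ^{k-s}\one_{\N\setminus I_k}.
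\]
Since $\Gamma_k\one_{J_k}\le\frac12D_kK$ and $QK\le K$, \eqref{telescope} gives $\psi_s\le K/2$. Both functions vanish for large $s$. By Lemma \ref{lem-extension}, \eqref{gain} and downward induction on $s$, we get $\psi_s(j)-\phi_s(i)\le d(i,j)$ for all $s,i,j$. In every system $x_{n+3M}=T^{3M}x_n$, so
\begin{equation}\label{iterated}
3MR_n\ge d(n,n+3M)\ge\sum_{k\in\mathcal K}\Gamma_k\bigl(Q^k\one_{J_k}(n+3M)-Q^k\one_{\N\setminus I_k}(n)\bigr).
\end{equation}

\emph{Step 2: concentration.} Fix $k\in\mathcal K$. Let $\xi_s$ be independent Bernoulli variables with means $\theta_s$, and let $S_{l,j}=\sum_{s=l}^{j-1}\xi_s$. For $j\ge n$, let $L_j$ be the $k$th largest index $s<j$ with $\xi_s=1$.

We have $(\alpha_s,\mu_s)=q_s(1-\theta_s,\theta_s)$ for $s\ge m$, while $\alpha_s=1-\theta_s$ and $\mu_s\le\theta_s$ for $s<m$. Expanding $Q^k$ therefore gives, for $\phi\ge0$,
\begin{equation}\label{walk}
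Q^k\phi(j)\le\E\bigl[W_{L_j}\phi(L_j)\bigr],\quad\text{with equality if $\phi$ vanishes on $[0,m)$.}
\end{equation}
The integrand is taken to be $0$ when $L_j$ does not exist.

By \eqref{W} and $l_3>m$, every $S_{l,j}$ with $l\ge l_1$ has variance at most
\[
\Theta_{l_3}-\Theta_{l_1}+2\omega^{-2}\le3M+1+2\omega^{-2}\le M^2/25.
\]
Let $\zeta=5/M$. Lemma \ref{lem-bernoulli}(1) gives $\E\exp(\pm\zeta(S_{l,j}-\E S_{l,j}))\le\exp(1)$. The means of $S_{l_1,n}$ and $S_{l_3,n+3M}$ are at least $k+M-1$. The means of $S_{l_2,n}$ and $S_{l_4,n+3M}$ are at most $k-M$. Using Markov's inequality for the first three, we see that each of the numbers
\[
\Prob(S_{l_3,n+3M}<k),\qquad\Prob(S_{l_4,n+3M}\ge k),\qquad\Prob(S_{l_1,n}<k),\qquad\E\exp\bigl(\zeta(S_{l_2,n}-k)\bigr)
\]
is at most $\exp(-3)<1/8$.

The first two bounds show that $\Prob(L_{n+3M}\in J_k)\ge3/4$. By \eqref{walk}, $Q^k\one_{J_k}(n+3M)\ge\frac34W_{l_3}$. The third bound gives $\E[W_{L_n};L_n<l_1]\le W_{l_2}/8$.

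Now let $l_2\le l<n$. On the event $\{L_n=l\}$ we have $S_{l_2,n}-k=S_{l_2,l}$, and $S_{l_2,l}$ is independent of this event. Since $\zeta\ge2\eta$, Jensen's inequality and \eqref{W} give $W_l\le W_{l_2}\E\exp(\zeta S_{l_2,l})$. Multiplying by $\Prob(L_n=l)$ and summing over $l$, we obtain
\[
\E[W_{L_n};L_n\ge l_2]\le W_{l_2}\,\E\exp\bigl(\zeta(S_{l_2,n}-k)\bigr)\le W_{l_2}/8.
\]
Thus $Q^k\one_{\N\setminus I_k}(n)\le W_{l_3}/4$, and the bracket in \eqref{iterated} is at least $W_{l_3}/2$.

\emph{Step 3: summation.} By \eqref{W}, $W_{l_4}\le2W_{l_3}$. For $l_1\le l<l_4$ we thus have $G_{l_1}\le P_lK_l\le2W_{l_3}K_l$. So \eqref{iterated} yields
\[
24MR_n\ge\sum_{k\in\mathcal K}D_kG_{\ell(z_k-M)}
=\sum_{i=0}^n(e_i+b_i)\sum_{k\in\mathcal K,\ \ell(z_k-M)\ge i}D_k.
\]
Fix $i$, and let $k_*$ be the largest integer with $z_{k_*}>\max\{\Theta_i+M,\Theta_m-2M\}$. The inner sum contains every $k$ with $M\le k\le k_*$. By \eqref{telescope}, it is at least
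\[
M\,U\bigl(\max\{\Theta_i+3M,\Theta_m\}\bigr)=M\,U(\Theta_i+3M).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-lower}
$B_n\le10^5R_n$.
\end{proposition}
\begin{proof}
Let $\Sigma=\sum_{k=m}^{n-1}b_{k+1}t_k$. If $t_i>1/2$, then $V_k>1/2$ for $k\le i$ and $\sigma_k\ge\sigma_i$ for $k>i$, so $\sigma_i\le2\omega$. If $i>m$, then $t_i\le1/2$ and $\sigma_i\ge\omega$. It follows from \eqref{GB} that
\begin{equation}\label{split}
B_n\le2\omega G_m+\Sigma+\sum_{i\le n,\ t_i\le1/2}e_i\sigma_i.
\end{equation}

We first estimate $G_m$. Let $\mathcal I$ be the set of $i\le m$ with $\Theta_i+3M>\Theta_m$. For $i\in\mathcal I$, we have $0\le\E Y_i-\E Y_m\le3M$, and the variance of $Y_i$ is at most $3M+2\omega^{-2}\le M^2/4$. So $Y_i\in[\E Y_m-M,\E Y_m+4M]$ with probability at least $3/4$.

This interval contains at most $6M$ integers $\nu$. Averaging Lemma \ref{lem-linear} over them, with all $\nu_i=\nu$, gives
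\[
R_n\ge\frac1{8M}\sum_{i\in\mathcal I}(e_i+b_i)\ge\eta\sum_{i\in\mathcal I}(e_i+b_i).
\]
For the remaining $i\le m$ we have $U(\Theta_i+3M)=\eta$. Together with Lemma \ref{lem-nonlinear}, this gives
\begin{equation}\label{Gm}
\eta G_m\le25R_n.
\end{equation}

We now estimate $\Sigma$. For $m\le k<n$, put $k^+=\ell(\Theta_{k+1}+3M)>k$. Then $U(\Theta_{k+1}+3M)\ge t_{k^+}$, so Lemma \ref{lem-nonlinear} gives
\[
\Sigma\le24R_n+b\sum_{k=m}^{n-1}\delta_kP_{k+1}\sum_{l=k}^{k^+-1}(t_l-t_{l+1}).
\]
If $m\le k\le l<k^+$, then $\Theta_{l+1}-\Theta_k\le3M+2$ and $\delta_k\le2\eta\theta_k$. For fixed $l$, the sum of $\delta_k$ over these $k$ is therefore at most $2\eta(3M+2)\le1/2$. Exchange the sums, and then sum by parts using $P_{l+1}-P_l=\gamma\delta_lP_{l+1}$:
\[
\Sigma\le24R_n+\frac b2\sum_{l=m}^{n-1}(t_l-t_{l+1})P_{l+1}=24R_n+\frac12bt_mP_m+\frac\gamma2\Sigma.
\]
By Lemma \ref{lem-K}, $bt_mP_m\le\eta G_m$. Hence \eqref{Gm} gives $\Sigma\le73R_n$.

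Finally, $\omega\le101/M=1616\eta$. From \eqref{split}, \eqref{Gm} and \eqref{linear} we conclude that
\[
B_n\le(3232\cdot25+73+9)R_n\le10^5R_n.\qedhere
\]
\end{proof}

\section{Main theorems}

We return to the setting of the introduction. The numbers $B_n$ and $K_n$ are given by \eqref{B} and \eqref{K}.

\begin{theorem}\label{thm-upper}
Let $\rho\in[0,1]$, let $(x_n)$ be given by \eqref{iter}, and assume \eqref{H}. Then, for all $n\in\N$,
\[
\norm{x_n-Tx_n}\le70B_n,\qquad\norm{x_{n+1}-x_n}\le70(1-\alpha_n)B_n+3\delta_nK_n+\eps_n.
\]
\end{theorem}
\begin{proof}
The first inequality is Proposition \ref{prop-upper}. For the second, use
\[
\norm{x_{n+1}-x_n}\le\lambda_n\norm{x_n-Tx_n}+\delta_n\norm{f(x_n)-Tx_n}+\eps_n
\]
and $\norm{f(x_n)-Tx_n}\le b+2K_n\le3K_n$.
\end{proof}

\begin{theorem}\label{thm-lower}
Let $\rho\in[0,1]$, $a\ge b\ge0$ and $(\eps_k)\subseteq[0,\infty)$. Assume that $\alpha_k+\beta_k+\delta_k=1$ for all $k$ and that $(t_k)$ is nonincreasing. Then the supremum $R_n$ of $\norm{x_n-Tx_n}$ over all $X,T,p,f,x_0,(r_k)$ satisfying \eqref{H} obeys
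\[
10^{-5}B_n\le R_n\le70B_n\qquad\text{for all }n\in\N.
\]
Moreover, one choice of these data, with $X$ a Banach space, attains $R_n$ for every $n$.
\end{theorem}
\begin{proof}
The inequalities are Propositions \ref{prop-lower} and \ref{prop-upper}. For each $n$, choose a sequence of systems approaching $R_n$. Form the $\ell^\infty$-sum of all these systems, and extend $T$ and $f$ to its completion.
\end{proof}

In the setting of Theorem \ref{thm-lower}, the uniform rates of $T$-asymptotic regularity are thus precisely the rates of convergence of $(B_n)$, up to multiplying $k+1$ by an absolute constant. We have not optimized the constants, and we make no optimality claim for nonmonotone $(t_k)$.

Optimality refers to $\norm{x_n-Tx_n}$ and to the information in \eqref{H}. Additional bounds on $\norm{r_{k+1}-r_k}$, which are used in \cite{DL}, can give better rates for slowly varying errors. Our estimate for $\norm{x_{n+1}-x_n}$ does not cover the cases of \cite[Theorem 4.1(1)]{DL} in which $(B_n)$ does not tend to $0$.

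The following consequence is stated in terms of moduli, as are the results of \cite{DL}.

\begin{corollary}\label{cor-rate}
Assume \eqref{H} and the following:
\begin{enumerate}
\item $t_n\to0$, and $\sum(|t_n-t_{n+1}|+\eps_n)$ has Cauchy modulus $\chi$;
\item the positive integer $K^*$ is an upper bound on $(K_n)$;
\item $A:\N\times\N\to\N$ satisfies $A(l,k)\ge l$ and $P_{l,A(l,k)}\,\sigma_{l,A(l,k)}\le\frac1{k+1}$ for all $l,k$.
\end{enumerate}
Then $(x_n)$ is asymptotically regular and $T$-asymptotically regular with rate
\[
\Psi(k)=A\bigl(\chi(k')+1,k'\bigr),\qquad\text{where }k'=143K^*(k+1)-1.
\]
\end{corollary}
\begin{proof}
For $l\le n$ we have $\omega_n\le V_{l,n}+\sigma_{l,n}$. Splitting \eqref{B} at $l$ gives
\[
B_n\le K_lP_{l,n}\sigma_{l,n}+K_nV_{l,n}+\sum_{j=l}^{n-1}\eps_j.
\]
Let $l=\chi(k')+1$ and $n\ge\Psi(k)$. Both $V_{l,n}$ and $t_n$ are at most $\sum_{j\ge l}|t_j-t_{j+1}|$. Hence $B_n\le2K^*/(k'+1)$ and $3\delta_nK_n+\eps_n\le3K^*/(k'+1)$. The claim follows from Theorem \ref{thm-upper}.
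\end{proof}

If $\rho<1$, any positive integer $K^*\ge\max\{a,b/\gamma\}+\sum\eps_n$ satisfies (2). A mapping $A$ as in (3) exists exactly when $\sum(\gamma\delta_n+\alpha_n\lambda_n)=\infty$.

The hypotheses of \cite[Theorem 4.3]{DL} imply (1)--(3). Indeed, they give $\lambda_n\to1$, so $(t_n)$ has bounded variation and tends to $0$. They also make $(Tx_n)$ bounded \cite[Lemma 3.5]{DL}, so $(\eps_n)$ can be chosen summable. Corollary \ref{cor-rate} requires neither $\beta_n\to1$ nor $\sum\delta_n=\infty$, and it restricts the variation of one parameter sequence instead of three.

We next determine which errors can be tolerated.

\begin{theorem}\label{thm-errors}
Let $\rho<1$ and $(\eps_n)\subseteq[0,\infty)$. Assume that $\alpha_n+\beta_n+\delta_n=1$ for all $n$, that $(t_n)$ is nonincreasing with limit $0$, and that $\sum\delta_n=\infty$. The following are equivalent:
\begin{enumerate}
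\item $(x_n)$ is $T$-asymptotically regular for all $X,T,f,x_0$ and all errors with $\norm{r_n}\le\eps_n$;
\item $\displaystyle E_n:=\sum_{k=0}^{n-1}\eps_kP_{k+1,n}\,\sigma_{k+1,n}\to0$.
\end{enumerate}
In this case, all these sequences $(x_n)$ are also asymptotically regular.
\end{theorem}
\begin{proof}
Since $E_n\le B_n$, Theorem \ref{thm-lower} shows that (1) implies (2).

Assume (2). We have $P_{k,n}\to0$ for every $k$, and $\gamma\sum_{k<n}\delta_kP_{k+1,n}\le1$. Hence
\begin{equation}\label{toeplitz}
\sum_{k<n}\delta_kP_{k+1,n}c_k\to0\qquad\text{whenever }c_k\to0.
\end{equation}
So the terms of $B_n$ containing $a$ or $b$ have sum tending to $0$. As $\max\{\sigma_{k+1,n},\omega_n\}\le\sigma_{k+1,n}+t_{k+1}$, it remains to prove that $\sum_{k<n}\eps_kt_{k+1}P_{k+1,n}\to0$.

Choose $n_0<n_1<\cdots$ such that $t_{n_0}\le1/4$ and the sum of $\lambda_k$ over each block $H_i=[n_i,n_{i+1})$ lies in $[1,2]$. Then $P_{n_i,n_{i+1}}\ge1/2$ and $\sigma_{n_i,n_{i+1}}\ge1/2$, so $\sum_{k\in H_i}\eps_k\le4E_{n_{i+1}}$. For $i\ge1$ and $k\in H_i$ with $k<n$, we also have
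\[
t_{k+1}P_{k+1,n}\le4\sum_{j\in H_{i-1}}\delta_jP_{j+1,n}.
\]
Apply \eqref{toeplitz} with $c_j=16E_{n_{i+1}}$ for $j\in H_{i-1}$. The finitely many terms with $k<n_1$ also tend to $0$. Thus $B_n\to0$, and (1) follows from Theorem \ref{thm-upper}.

For the last assertion, note that $\omega_n\ge t_{n-1}$. Hence $\delta_nK_n\le t_{n-1}K_n\le B_n$. Since also $\eps_n\le E_{n+1}$, Theorem \ref{thm-upper} gives $\norm{x_{n+1}-x_n}\to0$.
\end{proof}

\subsection{The Kanzow--Shehu iteration}

For $\rho=0$, the mapping $f$ is constant, including in the examples constructed above. All results of this section therefore hold for the Kanzow--Shehu iteration with anchor $u$, with $b\ge\norm{u-p}$ and $P_{k,n}=\prod_{j=k}^{n-1}(1-\delta_j)$.

\subsection{The inexact sequential averaging method}

Let $\alpha_n=0$ and $\beta_n=1-\delta_n$, with $(\delta_n)$ nonincreasing. Then $\sigma_{k,n}=\omega_n=1$, so
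\[
B_n=aP_{0,n}+\sum_{k<n}P_{k+1,n}(b\delta_k^2+\eps_k).
\]
For $\rho=0$, $a=b$ and $\eps_k=0$, this is, up to normalization, the tight bound of \cite{BCC} for the Halpern iteration.

\subsection{The inexact Krasnoselskii--Mann iteration}

Let $\delta_n=t_n=0$ and $\beta_n=1-\alpha_n$. Then
\[
B_n=a\sigma_{0,n}+\sum_{k<n}\eps_k\sigma_{k+1,n}.
\]
Here the upper bound already follows from \cite[Theorem 1.1]{BCP}. Theorem \ref{thm-lower} shows that it is sharp, up to an absolute constant, for every choice of step sizes and tolerances.

\section{Examples}\label{sec-examples}

Throughout this section, $a=b=1$ and $\beta_n=1-\alpha_n-\delta_n$. The symbol $\asymp$ denotes equality up to positive factors for large $n$. These factors may depend on the fixed constants of the example. In each example $(t_n)$ is decreasing, so $R_n\asymp B_n$.

\subsection{Example 1}

As in \cite[Section 5.1]{DL}, let
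\[
\alpha_n=\frac c{n+J},\qquad\delta_n=\frac1{n+J},\qquad\eps_n=O(n^{-2}).
\]
We assume that $0<c\le J-1$.

\begin{proposition}
We have
\[
R_n\asymp\begin{cases}
n^{-1}\ln n&\text{if }\rho=0,\\
n^{-(1-\rho)}(\ln n)^{-\rho/2}&\text{if }0<\rho<1,\\
(\ln n)^{-1/2}\ln\ln n&\text{if }\rho=1.
\end{cases}
\]
\end{proposition}
\begin{proof}
For $k<n$ we have $t_k=1/(k+J-c)$, $P_{k,n}\asymp((k+1)/n)^{1-\rho}$ and $\sigma_{k,n}^{-2}\asymp1+\ln(n/(k+1))$. The inequality $\omega_n\ge\sigma_{0,n}$ and the choice $k=\lfloor\sqrt n\rfloor$ give $\omega_n\asymp(\ln n)^{-1/2}$.

Considering $k\le\sqrt n$ and $k>\sqrt n$ separately, we get $\eps_k\max\{\sigma_{k+1,n},\omega_n\}=O(\delta_k\min\{t_k,\omega_n\})$. Hence
\[
B_n\asymp n^{-(1-\rho)}\sum_{k=1}^nk^{-\rho}\min\{1/k,\omega_n\}.
\]
Splitting this sum at $k=1/\omega_n$ gives the result.
\end{proof}

The optimal rate of $T$-asymptotic regularity thus has order $k\ln k$ for $\rho=0$, and order $k^{1/(1-\rho)}(\ln k)^{-\rho/(2-2\rho)}$ for $0<\rho<1$. The rate in \cite[Proposition 5.4]{DL} has order $k^{1+1/(1-\rho)}$, and the case $\rho=1$ is not covered there.

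\subsection{Example 2}

Let $\rho<1$, $c,s>0$, $J\ge2c$, $\kappa=(1-\rho)c$, and
\[
\alpha_n=\frac12,\qquad\delta_n=\frac c{n+J},\qquad\eps_n=(n+1)^{-s}.
\]

\begin{proposition}\label{prop-ex2}
We have
\[
R_n\asymp n^{1/2-s}+\begin{cases}
n^{-(1+\kappa)/2}&\text{if }\kappa<1,\\
n^{-1}\ln n&\text{if }\kappa=1,\\
n^{-1}&\text{if }\kappa>1.
\end{cases}
\]
\end{proposition}
\begin{proof}
Here $P_{k,n}\asymp((k+1)/n)^\kappa$, $\sigma_{k,n}\asymp(n-k+1)^{-1/2}$ and $\omega_n\asymp n^{-1/2}$. Splitting the error sum at $n/2$, we obtain
\[
B_n\asymp n^{-\kappa}\sum_{k=1}^nk^{\kappa-1}\min\{1/k,n^{-1/2}\}+n^{-\kappa-1/2}\sum_{k=1}^nk^{\kappa-s}.
\]
The first term gives the three cases. The second has order $n^{1/2-s}$ if $s<\kappa+1$. Otherwise, both it and $n^{1/2-s}$ are $O(n^{-\kappa-1/2}\ln n)$, which is dominated by the first term.
\end{proof}

So $T$-asymptotic regularity is guaranteed exactly when $s>1/2$, although the iterates can be unbounded for $s<1$. For $\kappa>1$, a linear rate is guaranteed exactly when $s\ge3/2$.

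\subsection{Example 3}

Let $\rho<1$, $0<d<1$, $s>0$, and
\[
\alpha_n=\frac12,\qquad\delta_n=\frac12(n+1)^{-d},\qquad\eps_n=(n+1)^{-s}.
\]

\begin{proposition}\label{prop-ex3}
We have $R_n\asymp n^{-d}+n^{d/2-s}$.
\end{proposition}
\begin{proof}
In \eqref{B}, the initial term and the terms with $k<n/2$ decay faster than any power of $n$. For $k=n-j\ge n/2$ we have
\[
t_k\asymp\delta_n,\qquad\eps_k\asymp\eps_n,\qquad-\ln P_{k+1,n}\asymp(j-1)\delta_n,\qquad\sigma_{k+1,n}\asymp j^{-1/2}.
\]
Also, $\omega_n\ge t_{n-1}$, and the choice $k=n-\lceil1/\delta_n\rceil$ gives $\omega_n=O(\sqrt{\delta_n})$. Summing over $j$ yields $B_n\asymp\delta_n+\eps_n/\sqrt{\delta_n}$.
\end{proof}

Take $d=2s/3$ if $s<3/2$, and use Proposition \ref{prop-ex2} with $\kappa>1$ otherwise. This gives $R_n\asymp n^{-\min\{1,2s/3\}}$. The next result, applied with $\eps=n^{-s}$, shows that no parameters with nonincreasing $(t_k)$ do better.

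\begin{proposition}
Let $\rho\in[0,1]$, let $(t_k)$ be nonincreasing, and suppose that $\eps_k\ge\eps$ for all $k<n$, where $0<\eps\le1$. Then
\[
B_n\ge\max\Bigl\{\frac1{4(n+1)},\frac{\eps^{2/3}}8\Bigr\}.
\]
If $\alpha_k=0$ for all $k$, then also $B_n\ge\eps^{1/2}/8$.
\end{proposition}
\begin{proof}
Let $N\ge1$ be an integer, and let $j$ be the number of indices $k<n$ with $t_k\ge\frac1{2N}$.

If $n-j\ge N$, then $P_{k+1,n}\ge1/2$ and $\sigma_{k+1,n}\ge N^{-1/2}$ for $n-N\le k<n$. Hence $B_n\ge\eps\sqrt N/2$. If all $\alpha_k$ vanish, the same argument gives $B_n\ge\eps N/2$.

If $n-j<N$, then $P_{j,n}\ge1/2$ and $\omega_n\ge\frac1{2N}$. The initial term and the terms with $k<j$ give $B_n\ge K_jP_{j,n}/(2N)\ge\frac1{4N}$.

The three bounds follow by taking $N=n+1$, $N=\lceil\eps^{-2/3}\rceil$ and $N=\lceil\eps^{-1/2}\rceil$, respectively.
\end{proof}

For $0<s<2$, the term $\alpha_nx_n$ therefore gives a polynomial gain over every SAM or Halpern scheme with nonincreasing weights. These lower bounds concern the iteration \eqref{iter} only. The dual Halpern iteration, which fixes the number of steps in advance, has a milder dependence on the errors \cite{Lee}.

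\end{document}
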